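\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{note}{Notations}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{hypothesis}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\APURE}{\mathsf{APURE}}
\newcommand{\CPURE}{\mathsf{CPURE}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Exactly Unbiased Risk Estimation under a Time-Varying Autoregressive Poisson Model}
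\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of the reproduction number of an epidemic have hyperparameters which must be tuned without ground truth. For the time-varying autoregressive Poisson model, Pascal and Vaiter proposed a risk estimate that is unbiased in the limit of vanishing noise. This work constructs a risk estimate that is exactly unbiased, at every noise level and for every estimator of finite risk. It rests on a Stein-type identity in which one case is deleted and the later counts are thinned in cascade. For memory functions of at most linear growth, the construction works under an explicit condition on their zeros, met by all positive and by all nondecreasing memory functions. When the condition holds, the unbiased estimate is unique. When it fails, some bounded estimator has no unbiased risk estimate. For the epidemic model, a Monte Carlo version remains exactly unbiased with two evaluations of the estimator. A nonasymptotic error bound and an oracle inequality are then proved. Finally, the bias of the earlier estimate is computed. It can be as large as the risk itself however small the noise, and can cost a factor proportional to the time horizon in hyperparameter selection.
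\end{abstract}

\tableofcontents

\section{Introduction}

\noindent\textbf{Context.}
In the epidemic model of Cori et al.~\cite{cori}, the number of new infections at time $t$ is a Poisson variable. Its mean is the reproduction number $X_t$ times a weighted sum $\Psi_t(Y)$ of earlier counts. Pascal and Vaiter~\cite{PV} allow a general memory function $\Psi_t$ and a scale parameter $\alpha_t$:
\begin{equation}\label{eq:model}
Y_t\mid Y_1,\dots,Y_{t-1}\ \sim\ \alpha_t\,\mathrm{Poisson}\big(X_t\Psi_t(Y)/\alpha_t\big),\qquad t=1,\dots,T .
\end{equation}
The vector $X$ is commonly estimated by penalized likelihood~\cite{nonsmooth,rtestim}, and the result depends strongly on a regularization parameter. A classical way to choose such a parameter is to minimize an unbiased estimate of the risk. Model~\eqref{eq:model} makes this difficult, because the operator $X\mapsto(X_t\Psi_t(Y))_t$ is itself a function of the observations.

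\medskip
\noindent\textbf{Related works.}
Unbiased risk estimation goes back to Stein~\cite{stein} for Gaussian noise and to Hudson~\cite{hudson} for independent Poisson counts. Eldar~\cite{eldar} treats the natural parameter of an exponential family. Binomial thinning of independent counts is used for model validation in~\cite{OLT,neufeld}. In epidemiology, recent penalized estimators are tuned by cross-validation over time steps~\cite{rtestim,convrt}.

The closest work is~\cite{PV}. Its Theorem~1 introduces the Autoregressive Poisson Unbiased Risk Estimate ($\APURE$) and states that it is unbiased in the limit $\alpha\to0$, for smooth memory functions with $|\alpha_t\partial_t\Psi_s|\ll|\Psi_s|$. No rate is given. The derivation applies Hudson's identity at time $t$ and neglects the effect of the deleted case on the law of the later counts. We are not aware of any exactly unbiased risk estimate for general estimators under Model~\eqref{eq:model}.

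Several ingredients below come from other fields. Self-exciting processes can be embedded in a Poisson process~\cite{BM}. This gives integration by parts formulas in which a point is \emph{added} together with its descendants~\cite{HHKR,CMR}, whose law depends on the unknown parameters. Wallinga and Teunis~\cite{WT} reconstruct who infected whom from the epidemic curve and the serial interval alone. Thinning with a ``probability'' larger than one underlies the Good--Toulmin estimator~\cite{GT}. Our variance computation is a Poisson analogue of the second order Stein formula of Bellec and Zhang~\cite{BZ}, and uses the Kabanov--Skorohod isometry~\cite{last}.

\medskip
\noindent\textbf{Contributions and outline.}
The starting point is that the effect of \emph{deleting} a case can be computed from the observations without knowing $X$, even when the memory is nonlinear or inhibitory. Section~\ref{sec:model} sets up the model. Section~\ref{sec:ure} turns this fact into an exact Stein-type identity and derives the main result, Theorem~\ref{thm:main}. This theorem removes the small noise limit and the smoothness and slow variation hypotheses from~\cite[Theorem~1]{PV}. It also shows that the new estimate is the only unbiased one, and gives a necessary and sufficient condition for unbiased risk estimation to be possible for all estimators. Theorem~\ref{thm:mc} provides exactly unbiased Monte Carlo versions. Section~\ref{sec:selection} deals with hyperparameter selection. Theorem~\ref{thm:oracle} gives an error bound and an oracle inequality, and Theorem~\ref{thm:fail} shows that the correction matters even when the noise is small. Proofs are gathered in the appendices.

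\begin{note}
$\NN=\{0,1,\dots\}$, $e_t$ is the $t$th basis vector, and $|k|=\sum_t|k_t|$. For $n\in\NN$ and any \emph{real} $u$, $\Pi(n;u)=u^ne^{-u}/n!$, so that $\sum_n\Pi(n;u)=1$. The conventions $0^0=1$ and $x/0=0$ hold throughout.
\end{note}

\section{Time-varying autoregressive Poisson models}\label{sec:model}

\subsection{Observation model}

\begin{definition}
Let $\alpha\in(0,\infty)^T$ and the functions $\Psi_t:\RR_+^{t-1}\to\RR_+$ be known, with $\Psi_1$ a positive constant. Let $Y$ follow~\eqref{eq:model} with unknown $X\in\RR_+^T$. The \emph{counts} are $N_t=Y_t/\alpha_t$. For $k\in\NN^T$, set
\[
\phi_t(k)=\frac{\Psi_t(\alpha_1k_1,\dots,\alpha_{t-1}k_{t-1})}{\alpha_t},\qquad
\mu_t(k)=X_t\phi_t(k),\qquad
p_X(k)=\prod_{t=1}^T\Pi\big(k_t;\mu_t(k)\big).
\]
Then $N$ has law $p_X$ and takes values in $\cS=\{k\in\NN^T: k_t=0\text{ whenever }\phi_t(k)=0\}$.
\end{definition}

Statistics are regarded as functions on $\cS$, and are evaluated at $N$ when no argument is written. A statistic is called \emph{integrable} if it is so under every $X\in\RR_+^T$. The memory is called \emph{nondecreasing} if each $\phi_t$ is nondecreasing in each coordinate.

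\begin{example}[Affine memory]\label{ex:affine}
Let $\Psi_s(Y)=b_s+\sum_{u<s}\psi_{s-u}Y_u$ with $b_s,\psi_j\ge0$. Then $\phi_s(k)=b_s/\alpha_s+(Ak)_s$, where $A_{su}=\psi_{s-u}\alpha_u/\alpha_s$ for $u<s$ and $A_{su}=0$ otherwise. The epidemic model of~\cite{cori,PV} has $b_s=0$ for $s\ge2$. In that model the epidemic dies out with positive probability, so $\Psi_s(Y)$ can vanish.
\end{example}

\subsection{Variational estimators}\label{ssec:var}

Up to an additive constant, the penalized likelihood estimator studied in~\cite{PV} solves
\begin{equation}\label{eq:var}
\hX(k;\lambda)\in\underset{x\in\RR_+^T}{\mathrm{Argmin}}\ \sum_{t=1}^T\big(\phi_t(k)x_t-k_t\ln x_t\big)+\lambda\|\mathbf D_2x\|_1 ,
\end{equation}
where $\mathbf D_2$ takes second differences. Optimality along the ray through $\hX$ gives $\sum_t\phi_t\hX_t+\lambda\|\mathbf D_2\hX\|_1=|k|$, hence $\phi_t\hX_t\le|k|$. For affine memory, the positive values of $\phi_t$ are bounded away from zero, so both risks defined below are finite. Theorems~\ref{thm:main} and~\ref{thm:mc} therefore apply to any selection of minimizers, differentiable or not.

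\section{Unbiased risk estimators}\label{sec:ure}

\subsection{General framework}

The loss and the risk of an estimator $\hX:\cS\to\RR^T$ are
\[
L=\sum_{t=1}^TW_t\,(\hX_t-X_t)^2,\qquad \cR(\hX,X)=\E_X[L].
\]
The \emph{prediction} risk has weights $W_t=\Psi_t(Y)^2$, and the \emph{estimation} risk has weights $W_t=\one\{\Psi_t(Y)>0\}$. For positive memory functions, which~\cite{PV} assumes when treating the estimation risk, the latter is $\E\|\hX-X\|_2^2$. Statements apply to both choices unless one is specified. We write
\[
r_t=N_t/\phi_t=Y_t/\Psi_t(Y),\qquad w_t=W_t/\phi_t ,
\]
so that $W_tr_t=w_tN_t$ and $X_tW_t=\mu_tw_t$.

\subsection{An exact autoregressive Poisson lemma}

\begin{definition}[Cascade thinning]\label{def:K}
Let $m,k\in\NN^T$ satisfy $k_s=m_s$ for $s<t$, $k_t=m_t-1$, and $k_s\le m_s$ for $s>t$. Set
\begin{equation}\label{eq:K}
K_t(m,k)=\prod_{s>t}\binom{m_s}{k_s}q_s^{k_s}(1-q_s)^{m_s-k_s},\qquad q_s=\frac{\phi_s(k)}{\phi_s(m)} .
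\end{equation}
For all other pairs set $K_t(m,k)=0$. For a statistic $\Theta$, let $\cK_t\Theta(m)=\sum_kK_t(m,k)\Theta(k)$.
\end{definition}

This sum is finite and does not involve $X$. If $m\in\cS$ it involves only $k\in\cS$, because $\phi_s(k)=0$ forces $q_s=0$. Since $q_s$ depends on $k$ only through $k_1,\dots,k_{s-1}$, summing over $k_T,k_{T-1},\dots$ in turn gives $\sum_kK_t(m,k)=1$ when $m_t\ge1$.

For nondecreasing memory, $K_t(m,\cdot)$ is then a probability distribution. One case is deleted at time $t$. Next, for $s=t+1,\dots,T$, each case at time $s$ is kept with probability $q_s$, the fraction of the infectiousness that remains. For inhibitory memory $q_s$ may exceed one, and the weights are signed.

\begin{hypothesis}\label{hyp:growth}
There is $C$ such that $\phi_t(k)\le C(1+k_1+\dots+k_{t-1})$ for all $t$ and $k$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:zero}
If $t<s$, $m\in\cS$, $K_t(m,k)\ne0$ and $\phi_s(m)=0$, then $\phi_s(k)=0$.
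\end{hypothesis}

Assumption~\ref{hyp:zero} says that the cascade never turns a zero intensity into a positive one. It holds if the memory functions are positive. It also holds if they are nondecreasing, since $k\le m$. It fails, for instance, if $T=2$ and $\phi_2(j)>0=\phi_2(j+1)$ for some $j$. Affine memory satisfies both assumptions.

\begin{lemma}[Exact autoregressive Poisson lemma]\label{lem:stein}
Under Assumption~\ref{hyp:zero},
\begin{equation}\label{eq:stein}
\E_X\big[\Theta\,X_t\Psi_t(Y)\big]=\E_X\big[Y_t\,\cK_t\Theta\big]
\end{equation}
whenever $\E_X\big[N_t\sum_k|K_t(N,k)\Theta(k)|\big]<\infty$. This summability holds if the memory is nondecreasing and $\E_X|\mu_t\Theta|<\infty$. It also holds, for every $X$, if Assumption~\ref{hyp:growth} is satisfied and $\phi_t\Theta$ is integrable.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\subsection{Cascade Poisson Unbiased Risk Estimator}

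Define the Cascade Poisson Unbiased Risk Estimate by
\begin{equation}\label{eq:cpure}
\CPURE=\sum_{t=1}^TW_t\left(\hX_t^2-2\,\frac{Y_t}{\Psi_t(Y)}\,\cK_t\hX_t+\frac{Y_t^2-\alpha_tY_t}{\Psi_t(Y)^2}\right).
\end{equation}
Replacing $\cK_t\hX_t$ by $\hX_t(N-e_t)$ gives the estimate $\APURE$ of~\cite{PV}.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,\infty)^T$ be arbitrary and let Assumption~\ref{hyp:growth} hold.
\begin{enumerate}
\item[(i)] \emph{Exactness.} Under Assumption~\ref{hyp:zero}, every estimator whose risk is finite for all $X$ satisfies
\[
\E_X[\CPURE]=\cR(\hX,X)\qquad\text{for all }X\in\RR_+^T .
\]
\item[(ii)] \emph{Uniqueness.} In the setting of (i), let $\cO$ be an integrable, possibly randomized, statistic with $\E_X[\cO]=\cR(\hX,X)$ for all $X$ in a nonempty open set. Then $\E[\cO\mid N]=\CPURE$ on $\cS$. Hence $\CPURE$ is the only nonrandomized unbiased risk estimate, and it has minimum variance among all unbiased ones.
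\item[(iii)] \emph{Necessity.} If Assumption~\ref{hyp:zero} fails, there is an estimator with values in $\{0,1\}^T$ whose risk is not the expectation of any integrable statistic, even on a nonempty open set of values of $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
In (i), Assumption~\ref{hyp:growth} serves only to ensure summability. Without it, the same proof gives unbiasedness at each $X$ for which the risk and the $\E_X[W_t]$ are finite and each $\Theta=w_t\hX_t$ meets the summability condition of Lemma~\ref{lem:stein}. For nondecreasing memory the last requirement follows from the others.
\end{remark}

\begin{remark}
The indicator in the estimation weights cannot be dropped. If some $\phi_t$ vanishes somewhere on $\cS$, then $\E\|\hX-X\|_2^2$ has no unbiased estimate for some bounded $\hX$. This is also shown in Appendix~\ref{app:main}.
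\end{remark}

\subsection{Monte Carlo estimators}

The sum defining $\cK_t\hX_t$ is too large to enumerate, but for nondecreasing memory it can be sampled. Draw independent uniform labels $U_{s,i}\in(0,1)$, for $1\le s\le T$ and $1\le i\le N_s$. For each $t$ with $N_t\ge1$, let $N^{-t}$ agree with $N-e_t$ up to time $t$, and continue by
\begin{equation}\label{eq:sample}
N^{-t}_s=\#\big\{i\le N_s:\ U_{s,i}\le\phi_s(N^{-t})/\phi_s(N)\big\},\qquad s=t+1,\dots,T .
\end{equation}
The same labels are used for all $t$. Let $\CPURE_U$ be~\eqref{eq:cpure} with $\cK_t\hX_t$ replaced by $\hX_t(N^{-t})$. Like $\APURE$, it needs at most $T+1$ evaluations of the estimator.

For affine memory the cost can be reduced by a random trace estimate, as in~\cite{ramani,PV}. Put
\[
g_t=W_tr_t,\qquad G=\big(I-\diag(r)A\big)^{-1}.
\]
The matrix $G$ is applied to a vector by a forward recursion. Let $J=J(N)$ be any $T\times T$ matrix whose entries grow at most exponentially in $|N|$. Given $N$, draw independently the labels, a vector $\zeta\sim\mathcal N(0,I)$, and a time $\tau$ equal to $t$ with probability $g_t/|g|$. Define
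\begin{equation}\label{eq:fdmc}
\begin{split}
\CPURE_\zeta={}&\sum_{t=1}^TW_t\Big((\hX_t-r_t)^2-\frac{r_t}{\phi_t}\Big)+2\big\langle\diag(g)JG\zeta,\zeta\big\rangle\\
&+2|g|\,\Big(\hX(N)-\hX(N^{-\tau})-J\,(N-N^{-\tau})\Big)_\tau ,
\end{split}
\end{equation}
where the last term is zero if $g=0$.

\begin{theorem}\label{thm:mc}
Let Assumption~\ref{hyp:growth} hold and let the risk of $\hX$ be finite for all $X$. For nondecreasing memory, $\E[\CPURE_U\mid N]=\CPURE$. For affine memory, also $\E[\CPURE_\zeta\mid N]=\CPURE$. Both are integrable and exactly unbiased for the risk, for every $\alpha$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mc}.
\end{proof}

Formula~\eqref{eq:fdmc} needs two evaluations of $\hX$ and two products with $J$. The natural choice of $J$ is the Jacobian of $\hX$ with respect to the counts, which makes the last term a Taylor remainder. An inexact Jacobian affects the variance only. With the Jacobian and constant $\alpha$, the estimate of~\cite[Theorem~2]{PV} is obtained by dropping the last term and replacing $G$ by the identity.

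\section{Application to hyperparameter selection}\label{sec:selection}

\subsection{Accuracy and oracle inequality}

Unbiasedness alone does not justify minimizing a risk estimate. Its fluctuations must also be controlled.

\begin{hypothesis}\label{hyp:lip}
The scale $\alpha_t=\alpha$ is constant, and $0\le\phi_s(k+e_u)-\phi_s(k)\le\psi_{s-u}$ for all $k$ and $u<s$, where $\sum_j\psi_j\le1$. The vector $X$ and all values of the estimator lie in $[0,B]^T$.
\end{hypothesis}

The condition on the memory covers the epidemic model and implies Assumptions~\ref{hyp:growth} and~\ref{hyp:zero}. Define by backward recursion
\[
v_u=1+\sum_{s>u}X_s\psi_{s-u}v_s,\qquad V=\max_uv_u .
\]
For affine memory, $v_u$ is the mean size of the family founded by one case at time $u$. Let $\omega=\max_tW_t$ and $\sigma=\max_tw_t$. The sensitivity of the estimator to additional cases is
\[
\kappa(k)=\sup\big\{\|\hX(k+d)-\hX(k)\|_2/|d|:\ d\in\NN^T,\ k+d\in\cS\big\}\le B\sqrt T .
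\]

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{hyp:lip}, let $\cO$ be $\CPURE$ or $\CPURE_U$, and set
\[
\Gamma=B\,\E[\sigma L]+B^2V^3\,T\,\E\big[(\kappa\omega+B\sigma)^2\big].
\]
Then
\begin{equation}\label{eq:mse}
\E\big[(\cO-L)^2\big]\le4B^2T\,\E[\sigma^2]+8\Gamma .
\end{equation}
If $\widehat\lambda$ minimizes $\cO$ over $M$ such estimators $\hX(\cdot\,;\lambda)$, then
\begin{equation}\label{eq:oracle}
\E\big[L(\widehat\lambda)\big]\le\E\Big[\min_\lambda L(\lambda)\Big]+4\sqrt{M\max_\lambda\Gamma(\lambda)} .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

Consider the estimation loss with $\Psi_t\ge b>0$, so that $\omega=1$ and $\sigma\le\alpha/b$. If $\alpha/b$, $B$, $V$ and $\E[\kappa^2]$ stay bounded as $T$ grows, then $\Gamma=O(T)$. The loss per time step is then estimated within $O(T^{-1/2})$. The selected estimator comes within $O(\sqrt{M/T})$ per time step of the choice made with knowledge of the ground truth. The noise need not be small.

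\begin{example}[Penalized likelihood]
Solve~\eqref{eq:var} over $[a,B]^T$, with $a>0$, after adding $\frac\gamma2\|x\|_2^2$, with $\gamma\ge0$. The objectives for the data $k$ and $k+d$ are both strongly convex with modulus $\gamma+B^{-2}\min_tk_t$. The gradient of their difference has norm at most $(1+1/a)|d|$. Adding the two strong convexity inequalities at the minimizers gives
\[
\kappa(k)\le\frac{1+1/a}{\gamma+B^{-2}\min_tk_t}
\]
whenever the denominator is positive. So $\kappa$ is bounded uniformly in $\lambda$ and $T$ if $\gamma>0$. If $\gamma=0$ and all intensities $\mu_t$ are at least $2\ln T$, then $\mathbb P(\min_tN_t=0)\le1/T$, and $\E[\kappa^2]\le B^4(1+1/a)^2+B^2$.
\end{example}

\subsection{Comparison with the asymptotic estimate}

The cascade identity also gives the bias of $\APURE$.

\begin{proposition}\label{prop:bias}
Let the memory be affine, let $\alpha_t=\alpha$, and let $\hX$ be defined on $\NN^T$ with at most exponential growth. Let $D^t$ be independent of $N$, equal to $e_t$ up to time $t$, with $D^t_s$ conditionally Poisson of mean $X_s(AD^t)_s$ for $s>t$. Then
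\begin{equation}\label{eq:bias}
\E[\APURE]-\cR=-2\sum_{t=1}^TX_t\,\E\Big[W_t\big(\hX_t(N+D^t-e_t)-\hX_t(N)\big)\Big].
\end{equation}
Suppose moreover that $\hX=f(Y)$, where $f$ does not depend on $\alpha$ and has a bounded continuous derivative. Let $y_t=X_t\Psi_t(y)$ be the noiseless trajectory and $\overline G=(I-\diag(X)A)^{-1}$. For the prediction risk, as $\alpha\to0$,
\begin{equation}\label{eq:bias1}
\E[\APURE]-\cR=-2\alpha\sum_{t<s}y_t\Psi_t(y)\,\partial_sf_t(y)\,\overline G_{st}+o(\alpha).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

The bias is zero if each $\hX_t$ ignores the data after time $t$, which is not the case for~\eqref{eq:var}. In~\eqref{eq:bias1} it tends to zero with $\alpha$, in agreement with~\cite{PV}. But the degrees of freedom term, which is what prevents overfitting, is $2\alpha\sum_ty_t\Psi_t(y)\partial_tf_t(y)$ to first order. The two have the same order, and the next result shows the consequence.

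\begin{theorem}\label{thm:fail}
Let $X_t=1$, $\alpha_t=\alpha$, and $\Psi_t(Y)=b+\psi Y_{t-1}$ for $t\ge2$, with $b>0$ and $1/2<\psi<1$. Fix a positive integer $h$ with $2\psi(1-1/h)>1$, for instance $\psi=0.9$ and $h=4$. Let $T$ be a multiple of $h$. For $\ell\in\{h,T\}$, let $\hX^\ell$ average $r$ over consecutive blocks of length $\ell$.

Consider either the estimation loss with any fixed $\alpha>0$, or the prediction loss with any sufficiently small fixed $\alpha>0$. As $T\to\infty$:
\begin{enumerate}
\item[(i)] $L(T)$ is bounded in probability, while $L(h)/T$ converges in probability to a positive constant;
\item[(ii)] with probability tending to one, $\CPURE$ selects $\ell=T$ and $\APURE$ selects $\ell=h$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\section{Conclusion and perspectives}

Under the time-varying autoregressive Poisson model, the risk can be estimated without bias at every noise level, provided that the deletion of a case is propagated to the later counts. For memory of at most linear growth, Theorem~\ref{thm:main} determines exactly when this is possible for all estimators and shows that there is only one way to do it.

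Several questions remain. The scale parameters and memory functions are assumed known, as in~\cite{PV}. For inhibitory memory the estimate has signed weights, and no bound on its variance is given here. Theorem~\ref{thm:oracle} does not cover the two-evaluation version~\eqref{eq:fdmc}, and its factor $\sqrt M$ may be improvable. The results are theoretical, and the effect of the correction on real infection counts has yet to be measured.

\appendix

\section{Exact autoregressive Poisson lemma}\label{app:lemma}

For $k,d\in\NN^T$ with $d_1=\dots=d_{t-1}=0$ and $d_t=1$, let
\[
Q_t(k,d)=\prod_{s>t}\Pi(d_s;u_s),\qquad u_s=\mu_s(k+d)-\mu_s(k),
\]
and let $Q_t(k,d)=0$ for other $d$. The number $u_s$ depends on $d$ only through $d_1,\dots,d_{s-1}$. Summing over $d_T,d_{T-1},\dots$ in turn therefore gives $\sum_dQ_t(k,d)=1$, provided the terms are nonnegative or the series converges absolutely.

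\begin{lemma}\label{lem:int}
Let Assumption~\ref{hyp:growth} hold.
\begin{enumerate}
\item[(a)] If $\Theta$ is integrable, so is $e^{c|N|}\Theta$ for every $c$.
\item[(b)] If $\Theta$ is integrable, $X\mapsto\E_X[\Theta]$ extends to an entire function on $\mathbb C^T$. If it vanishes on a nonempty open subset of $\RR_+^T$, then $\Theta=0$ on $\cS$.
\item[(c)] For every $X$ and $c\ge0$ there is $c'$ such that $\sum_de^{c|d|}|Q_t(k,d)|\le e^{c'(1+|k|)}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p_X(k)=\rho(k)X^ke^{-\langle X,\phi(k)\rangle}$, where $X^k=\prod_tX_t^{k_t}$ and $\rho(k)=\prod_t\phi_t(k)^{k_t}/k_t!$. The weight $\rho$ is positive exactly on $\cS$. We claim that $\Theta$ is integrable if and only if
\begin{equation}\label{eq:series}
\sum_k|\Theta(k)|\rho(k)z^{|k|}<\infty\qquad\text{for all }z>0 .
\end{equation}
Sufficiency follows from $p_X(k)\le\rho(k)\|X\|_\infty^{|k|}$. Conversely, Assumption~\ref{hyp:growth} gives
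\[
p_X(k)\ge e^{-C|X|}\rho(k)\prod_t\big(X_te^{-C\sum_{s>t}X_s}\big)^{k_t}.
\]
Choosing $X_t=z\exp(C\sum_{s>t}X_s)$ for $t=T,\dots,1$ yields~\eqref{eq:series}. This proves the claim, and (a) follows.

By~\eqref{eq:series} and Assumption~\ref{hyp:growth}, the series $\sum_k\Theta(k)\rho(k)X^ke^{-\langle X,\phi(k)\rangle}$ converges locally uniformly on $\mathbb C^T$, so its sum is entire. If the sum vanishes on a real open set, it vanishes identically. Suppose that $\Theta(k)\ne0$ for some $k\in\cS$, and take such a $k$ with $|k|$ minimal. The Taylor coefficient of $X^k$ at the origin is then $\Theta(k)\rho(k)\ne0$, a contradiction. This proves (b).

For (c), note that
\[
|u_s|\le C\|X\|_\infty(1+|k|+d_1+\dots+d_{s-1}),\qquad\sum_ne^{cn}|\Pi(n;u)|\le e^{(e^c+1)|u|}.
\]
Hence the sum over $d_s$ of $e^{c(1+|k|+d_1+\dots+d_s)}|\Pi(d_s;u_s)|$ is at most $e^{c_1(1+|k|+d_1+\dots+d_{s-1})}$, with $c_1=c+(e^c+1)C\|X\|_\infty$. Apply this for $s=T,\dots,t+1$, enlarging the constant each time, and use $d_1+\dots+d_t=1$.
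\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
We first show that, for all $k,d\in\NN^T$ and $m=k+d$,
\begin{equation}\label{eq:balance}
m_t\,K_t(m,k)\,p_X(m)=\mu_t(k)\,p_X(k)\,Q_t(k,d).
\end{equation}
Both sides vanish unless $d_1=\dots=d_{t-1}=0$ and $d_t=1$. In that case, view each side as a product of factors indexed by $s=1,\dots,T$. The factors with $s<t$ agree. So do those with $s=t$, because $\mu_t(m)=\mu_t(k)$ and $m_t\Pi(m_t;u)=u\,\Pi(m_t-1;u)$. For $s>t$, use the identity
\[
\binom{m_s}{k_s}q^{k_s}(1-q)^{d_s}\,\Pi(m_s;u)=\Pi(k_s;qu)\,\Pi\big(d_s;(1-q)u\big),
\]
valid for all real $q$ and $u$, with $q=q_s$ and $u=\mu_s(m)$. The factors of index $s$ thus agree whenever $q_s\phi_s(m)=\phi_s(k)$, that is, unless $\phi_s(m)=0<\phi_s(k)$.

Suppose that this exception occurs, and let $s$ be its first occurrence. The factors of index less than $s$ have the same product on both sides. Let $m'$ and $k'$ be obtained from $m$ and $k$ by setting all coordinates from $s$ onwards to zero. If that common product were nonzero, we would have $m'\in\cS$, $K_t(m',k')\ne0$ and $\phi_s(m')=0<\phi_s(k')$, contrary to Assumption~\ref{hyp:zero}. So both sides vanish, and~\eqref{eq:balance} holds in all cases.

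Taking absolute values in~\eqref{eq:balance} and summing gives
\[
\E_X\Big[N_t\sum_k|K_t(N,k)\Theta(k)|\Big]=\E_X\Big[|\mu_t\Theta|\sum_d|Q_t(N,d)|\Big].
\]
When this is finite, Fubini's theorem, \eqref{eq:balance} and $\sum_dQ_t(k,d)=1$ give $\E_X[N_t\cK_t\Theta]=\E_X[\mu_t\Theta]$. Multiplying by $\alpha_t$ gives~\eqref{eq:stein}. For nondecreasing memory $Q_t\ge0$, so the last displayed quantity equals $\E_X|\mu_t\Theta|$. Under Assumption~\ref{hyp:growth} with $\phi_t\Theta$ integrable, it is finite by Lemma~\ref{lem:int}(a) and (c).
\end{proof}

\section{Cascade Poisson Unbiased Risk Estimate}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The weights $W_t$ are polynomially bounded, hence integrable by Lemma~\ref{lem:int}(a). As the risk is finite, $W_t\hX_t^2$ and $W_t\hX_t$ are integrable too. Thus
\begin{equation}\label{eq:expand}
\cR(\hX,X)=\sum_t\Big(\E_X[W_t\hX_t^2]-2\,\E_X[\mu_tw_t\hX_t]+X_t^2\,\E_X[W_t]\Big).
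\end{equation}
Given the past, $N_t(N_t-1)$ has mean $\mu_t^2$. Therefore, with or without Assumption~\ref{hyp:zero},
\begin{equation}\label{eq:third}
X_t^2\,\E_X[W_t]=\E_X\Big[W_t\frac{N_t(N_t-1)}{\phi_t^2}\Big]=\E_X\Big[W_t\frac{Y_t^2-\alpha_tY_t}{\Psi_t(Y)^2}\Big].
\end{equation}
Lemma~\ref{lem:stein} applies to $\Theta=w_t\hX_t$, since $\phi_t\Theta=W_t\hX_t$ is integrable. The cascade leaves the counts before time $t$ unchanged, so $\cK_t\Theta=w_t\cK_t\hX_t$. Hence $\E_X[\mu_tw_t\hX_t]=\E_X[W_tr_t\,\cK_t\hX_t]$. Inserting this and~\eqref{eq:third} in~\eqref{eq:expand} proves (i).

(ii) The randomization does not depend on $X$, so $\E[\cO\mid N]-\CPURE$ is an integrable statistic. Its mean vanishes on an open set, so it is zero by Lemma~\ref{lem:int}(b). The variance statement follows from Jensen's inequality, as in the Lehmann--Scheff\'e theorem.

(iii) Choose $(t,s,m,k)$ violating Assumption~\ref{hyp:zero}, with $s$ minimal. Let the superscript $\circ$ denote truncation to the times $1,\dots,s-1$. The truncated model satisfies Assumption~\ref{hyp:zero}, since a violation in it, padded with zeros, would contradict the minimality of $s$. Also $m^\circ\in\cS^\circ$ and $m_tK_t^\circ(m^\circ,k^\circ)\ne0$. As $m_t\ge1$ and $m\in\cS$, we have $\phi_t(k)=\phi_t(m)>0$, and so $w_t(k)>0$.

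Take $\hX=\one\{N^\circ=k^\circ,\ N_s=0\}\,e_t$, and suppose that its risk has an integrable unbiased estimate on an open set. By~\eqref{eq:expand} and Lemma~\ref{lem:int}(b) the risk is entire in $X$, so this estimate is unbiased for all $X$. Subtract the unbiased estimates of the first and third terms of~\eqref{eq:expand}, and divide by $-2w_t(k)$. This gives an integrable statistic $\cO$ with
\[
\E_X[\cO]=\E_X[\mu_t\hX_t]=e^{-X_s\phi_s(k)}\mu_t(k)\,p_X^\circ(k^\circ)=e^{-X_s\phi_s(k)}\,\E_X\big[N_tK_t^\circ(N^\circ,k^\circ)\big].
\]
The last step is Lemma~\ref{lem:stein} in the truncated model, applied to the indicator of $k^\circ$.

Fix $X_{s+1},\dots,X_T$. Let $\cO_x(n)$ be the conditional mean of $\cO$ given $N^\circ=n$, when $X_s=x$. It does not depend on $X_1,\dots,X_{s-1}$ and is integrable in the truncated model. Lemma~\ref{lem:int}(b), applied in that model for each $x$, gives
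\[
\cO_x(m^\circ)=e^{-x\phi_s(k)}\,m_tK_t^\circ(m^\circ,k^\circ)\qquad\text{for all }x\ge0 .
\]
The right side varies with $x$ because $\phi_s(k)>0$. The left side does not: since $\phi_s(m)=0$, the law of $N$ given $N^\circ=m^\circ$ does not involve $X_s$. This contradiction proves (iii).
\end{proof}

The second remark after Theorem~\ref{thm:main} is proved in the same way. Suppose that $\phi_s(m)=0$ with $m\in\cS$. The unweighted risks of the estimators $\one\{N^\circ=m^\circ\}e_s$ and $0$ differ by $(1-2X_s)p_X^\circ(m^\circ)$. If both had unbiased estimates, their difference $\cO$ would satisfy $\cO_x(m^\circ)=1-2x$, although $\cO_x(m^\circ)$ does not depend on $x$.

\section{Monte Carlo estimators}\label{app:mc}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
For nondecreasing memory the thresholds in~\eqref{eq:sample} lie in $[0,1]$. Given $N$ and the earlier coordinates of $N^{-t}$, the count $N_s^{-t}$ is binomial with parameters $N_s$ and $q_s$. So $N^{-t}$ has conditional law $K_t(N,\cdot)$, and $\E[\CPURE_U\mid N]=\CPURE$. Integrability follows from the summability in Lemma~\ref{lem:stein}.

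Now let the memory be affine, let $N_t\ge1$, and put $D=N-N^{-t}$. For $s>t$, the mean of $D_s$ given $N$ and $D_1,\dots,D_{s-1}$ is $N_s(1-q_s)=r_s(AD)_s$. Hence $\E[D\mid N]=e_t+\diag(r)A\,\E[D\mid N]$, that is, $\E[D\mid N]=Ge_t$. The last two terms of~\eqref{eq:fdmc} therefore have conditional mean
\[
2\sum_tg_t(JG)_{tt}+2\sum_tg_t\big(\hX_t-\cK_t\hX_t-(JG)_{tt}\big)=2\sum_tW_tr_t\big(\hX_t-\cK_t\hX_t\big).
\]
Adding the first term of~\eqref{eq:fdmc} gives~\eqref{eq:cpure}. The positive values of $\phi_t$ are bounded away from zero, so $r$, $r_t/\phi_t$, $g$ and $G$ are polynomially bounded in $|N|$. Every term is then integrable by Lemma~\ref{lem:stein} and Lemma~\ref{lem:int}(a). Unbiasedness follows from Theorem~\ref{thm:main}(i).
\end{proof}

\section{Accuracy and oracle inequality}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Step 1: decomposition.} Let $F_t=w_t(\hX_t-X_t)$. Expanding the squares gives
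\begin{equation}\label{eq:decomp}
\CPURE_U-L=\Xi-2\Delta,
\end{equation}
where
\[
\Xi=\sum_t\frac{w_t}{\phi_t}\big((N_t-\mu_t)^2-N_t\big),\qquad
\Delta=\sum_t\big(N_tF_t(N^{-t})-\mu_tF_t(N)\big).
\]
Given the past, $(N_t-\mu_t)^2-N_t$ has mean zero and variance $2\mu_t^2$. Thus
\[
\E[\Xi^2]=2\sum_tX_t^2\,\E[w_t^2]\le2B^2T\,\E[\sigma^2].
\]
Steps 2 to 4 show that $\E[\Delta^2]\le\Gamma$.

\emph{Step 2: Poisson embedding.} Let $\eta$ be a Poisson process of unit intensity on $\{1,\dots,T\}\times(0,\infty)$. Construct $N$ recursively by $N_s=\eta(\{s\}\times(0,\mu_s(N)])$. Given $N$, the heights of the points counted at time $s$, divided by $\mu_s$ and put in random order, are independent and uniform. Take them as the labels $U_{s,i}$. By monotonicity, deleting from $\eta$ any point counted at time $t$ changes $N$ into the vector $N^{-t}$ of~\eqref{eq:sample}. Hence, with $H(\eta,(t,z))=\one\{z\le\mu_t(N)\}F_t(N)$,
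\[
\Delta=I_1-I_2,\qquad I_1=\sum_{x\in\eta}H(\eta-\delta_x,x),\qquad I_2=\int H(\eta,x)\,dx .
\]

Adding a point $(t,z)$ with $z>\mu_t$ leaves $N$ unchanged. Adding one with $z\le\mu_t$ gives a vector $N^{+t}\ge N$ which does not depend on $z$. Set $N^{+t}=N$ if $\mu_t=0$, and write $\nabla_tF=F(N^{+t})-F(N)$. If $\mu_t>0$, the difference $D=N^{+t}-N$ satisfies
\[
D_s=\eta\big(\{s\}\times(\mu_s(N),\mu_s(N+D)]\big),\qquad s>t .
\]
The event $\{N=k,\ D=d\}$ prescribes the counts of $\eta$ in disjoint deterministic sets. So, given $N$, the vector $D$ has law $Q_t(N,\cdot)$.

Mecke's formula~\cite[Eq.~(1.10)]{last} states that the expected sum of $f(\eta,x_1,\dots,x_n)$ over $n$-tuples of distinct points of $\eta$ equals $\E\int f(\eta+\sum_i\delta_{x_i},x_1,\dots,x_n)\,dx_1\cdots dx_n$, whenever the latter converges absolutely. With $n=1,2$ it gives
\begin{align*}
\E[I_1^2]&=\E\int H(\eta,x)^2dx+\E\iint H(\eta+\delta_y,x)H(\eta+\delta_x,y)\,dx\,dy,\\
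\E[I_1I_2]&=\E\iint H(\eta,x)H(\eta+\delta_x,y)\,dx\,dy .
\end{align*}
To check absolute convergence, note that the positive values of the nondecreasing function $\phi_t$ are bounded away from zero, because a subset of $\NN^{t-1}$ has finitely many minimal elements. So $F$ is polynomially bounded. The integrands, and the heights at which they can be nonzero, are then bounded by a polynomial in $\sum_t|N^{+t}|$. This variable has all moments by Lemma~\ref{lem:int}(a) and (c).

Expanding $(I_1-I_2)^2$ and symmetrizing the cross term yields the Kabanov--Skorohod isometry
\[
\E[\Delta^2]=\E\int H(\eta,x)^2dx+\E\iint\big(H(\eta+\delta_y,x)-H(\eta,x)\big)\big(H(\eta+\delta_x,y)-H(\eta,y)\big)\,dx\,dy .
\]
For $x=(t,z)$ and $y=(s,z')$, the last integrand vanishes unless $z\le\mu_t$ and $z'\le\mu_s$. In that case it equals $\nabla_sF_t\,\nabla_tF_s$, since adding a point cannot decrease an intensity. By the Cauchy--Schwarz inequality,
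\begin{equation}\label{eq:iso}
\E[\Delta^2]=\E\sum_t\mu_tF_t^2+\E\sum_{s,t}(\mu_s\nabla_tF_s)(\mu_t\nabla_sF_t)\le B\,\E[\sigma L]+\E\sum_{s,t}(\mu_s\nabla_tF_s)^2 .
\end{equation}
Here we used $\mu_tF_t^2=X_tw_tW_t(\hX_t-X_t)^2$.

\emph{Step 3: size of the cascade.} Fix $t$ and condition on $N$, with $\mu_t>0$. For $s>t$, given its earlier coordinates, $D_s$ is Poisson with mean $u_s\le X_s\sum_{j<s}\psi_{s-j}D_j$. By the definition of $v$,
\[
|D|=\sum_sv_s\Big(D_s-X_s\sum_{j<s}\psi_{s-j}D_j\Big)\le v_t+\sum_{s>t}v_s(D_s-u_s).
\]
The last sum consists of martingale differences. Hence $\E[\,|D|\mid N]\le V$, and
\begin{equation}\label{eq:cluster}
\E\big[\,|D|^2\mid N\big]\le V^2+V^2\sum_{s>t}\E[u_s\mid N]=V^2\,\E\big[\,|D|\mid N\big]\le V^3 .
\end{equation}
If $\mu_t=0$, then $D=0$ and the bound $V^3$ is trivial.

\emph{Step 4: the differences.} For both choices of weights, $\phi_s|\nabla_tw_s|\le w_s\nabla_t\phi_s$. This is an equality for $w_s=\alpha^2\phi_s$. For $w_s=1/\phi_s$ it follows from $\phi_s(N^{+t})\ge\phi_s(N)$, both sides being zero if $\phi_s(N)=0$. Since $\nabla_tF_s=w_s\nabla_t\hX_s+(\hX_s(N^{+t})-X_s)\nabla_tw_s$, we get
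\[
|\mu_s\nabla_tF_s|\le B\big(\omega|\nabla_t\hX_s|+B\sigma\nabla_t\phi_s\big).
\]
Moreover $\|\nabla_t\hX\|_2\le\kappa|D|$, and $\|\nabla_t\phi\|_2\le\sum_s\nabla_t\phi_s\le|D|$ by Assumption~\ref{hyp:lip}. Therefore
\[
\sum_s(\mu_s\nabla_tF_s)^2\le B^2(\kappa\omega+B\sigma)^2|D|^2 .
\]
The quantities $\kappa$, $\omega$ and $\sigma$ are functions of $N$. So~\eqref{eq:iso} and~\eqref{eq:cluster} give $\E[\Delta^2]\le\Gamma$.

\emph{Step 5: conclusion.} For $\CPURE_U$, the bound~\eqref{eq:mse} follows from~\eqref{eq:decomp} and $(\Xi-2\Delta)^2\le2\Xi^2+8\Delta^2$. Since $\Xi$ does not depend on the estimator, \eqref{eq:decomp} also gives
\[
L(\widehat\lambda)\le\min_\lambda L(\lambda)+4\max_\lambda|\Delta(\lambda)| .
\]
As $\E\max_\lambda|\Delta(\lambda)|\le(\sum_\lambda\E[\Delta(\lambda)^2])^{1/2}$, this proves~\eqref{eq:oracle}. For $\CPURE$, replace $\Delta$ by $\E[\Delta\mid N]$, whose second moment is no larger.
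\end{proof}

\section{Bias of the asymptotic estimate}\label{app:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
By Theorem~\ref{thm:main}(i), and since $K_t(m,\cdot)$ sums to one when $m_t\ge1$, the bias equals
\[
-2\sum_t\sum_{m,k}m_tK_t(m,k)\,p_X(m)\,w_t(k)\big(\hX_t(m-e_t)-\hX_t(k)\big).
\]
The series converges absolutely by Lemma~\ref{lem:int}(a). Apply~\eqref{eq:balance} to each term. For affine memory $u_s=X_s(Ad)_s$, so $Q_t(k,\cdot)$ is the law of $D^t$ for every $k$. This proves~\eqref{eq:bias}.

The law of $D^t$ does not depend on $\alpha$, and $\E[D^t]=\overline Ge_t$. Put $\epsilon_t=Y_t-X_t\Psi_t(Y)$. Then $Y-y=\overline G\epsilon$ and $\E[\epsilon_t^2]=\alpha y_t$. So $Y\to y$ in $L^2$, and $\Psi_t(Y)^2\to\Psi_t(y)^2$ in $L^1$. The quotient
\[
\alpha^{-1}\big(f_t(Y+\alpha(D^t-e_t))-f_t(Y)\big)
\]
converges in probability to $\sum_{s>t}\partial_sf_t(y)D^t_s$. It is bounded by a constant times $|D^t|$, which is integrable and independent of $Y$. We may therefore divide~\eqref{eq:bias} by $\alpha$ and pass to the limit, which gives~\eqref{eq:bias1}.
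\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{Closed forms.} All $\phi_s$ are positive. If $N_t\ge1$, the formula for the binomial mean gives $\cK_tr_s=r_s$ for $s>t$. The same holds trivially for $s<t$, while $\cK_tr_t=r_t-1/\phi_t$. Hence
\[
\CPURE(\ell)=\sum_tW_t\Big((\hX_t^\ell-r_t)^2+\Big(\frac2\ell-1\Big)\frac{r_t}{\phi_t}\Big).
\]
Replacing $N$ by $N-e_t$ also lowers $r_t$ by $1/\phi_t$, but in addition it raises $r_{t+1}$ by $\psi r_{t+1}/(\phi_{t+1}-\psi)$. The times $t$ and $t+1$ are in the same block exactly when $\ell\nmid t$. So
\[
\APURE(\ell)=\CPURE(\ell)-\frac2\ell\sum_{t:\,\ell\nmid t}W_tZ_t,\qquad Z_t=\frac{\psi\,r_tr_{t+1}}{\phi_{t+1}-\psi},
\]
with $Z_t=0$ when $N_t=0$.

\emph{Limits.} The sequence $(N_t)$ is a Markov chain with positive transition probabilities, and
\[
\E[e^{\theta N_{t+1}}\mid N_t]=\exp\big((e^\theta-1)(b/\alpha+\psi N_t)\big).
\]
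For small $\theta>0$ we have $\psi(e^\theta-1)<\theta$, so the right side is at most $\frac12e^{\theta N_t}$ plus a constant. By the Foster--Lyapunov criterion~\cite{MT}, the chain is positive recurrent and its stationary law has an exponential moment. The ergodic theorem thus applies to the blocks $(N_{jh},\dots,N_{jh+h})$. Below, $\langle\cdot\rangle$ denotes the stationary expectation averaged over the $h$ positions of $t$ in a block.

The variables $\xi_t=r_t-1$ are martingale differences with bounded conditional variance $1/\phi_t$. So $\hX^T_t-1=T^{-1}\sum_s\xi_s=O_{\mathbb P}(T^{-1/2})$. It follows that $L(T)=O_{\mathbb P}(1)$, and that $\CPURE(T)$ and $\APURE(T)$ both equal $\sum_tW_t(\xi_t^2-r_t/\phi_t)+o_{\mathbb P}(T)$. Consequently, in probability,
\[
\frac{L(h)}T\to c_0,\qquad\frac{\CPURE(h)-\CPURE(T)}T\to c_1,\qquad\frac{\APURE(h)-\APURE(T)}T\to c_1-c_2,
\]
where
\begin{gather*}
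c_0=\big\langle W_t(\hX_t^h-1)^2\big\rangle,\qquad
c_1=\Big\langle W_t\Big((\hX_t^h-r_t)^2-\xi_t^2+\frac{2r_t}{h\phi_t}\Big)\Big\rangle,\\
c_2=\frac2h\big\langle W_tZ_t\one\{h\nmid t\}\big\rangle .
\end{gather*}
It remains to show that $c_0>0$ and $0<c_1<c_2$. From now on, expectations are stationary.

\emph{Estimation loss.} Here $W_t=1$. Let $\nu=\E[1/\phi_t]>0$. Orthogonality of the $\xi_t$ gives $c_0=\nu/h$. Pythagoras' theorem within a block gives $c_1=-c_0+2\nu/h=\nu/h$. Given the past, $r_{t+1}$ has mean one, and $N_tf(N_t-1)$ has the same mean as $\phi_tf(N_t)$ for bounded $f$. Taking $f(n)=1/(b/\alpha+\psi n)$ gives $\E[Z_t]=\psi\nu$. Therefore
\[
c_2=2\psi\Big(1-\frac1h\Big)\frac\nu h>c_1\qquad\text{for every }\alpha>0 .
\]

\emph{Prediction loss.} Let $\bar y=b/(1-\psi)=\E[\Psi_t]$ and $\epsilon_t=Y_t-\Psi_t$. Then $\Psi_{t+1}-\bar y=\psi(\Psi_t-\bar y)+\psi\epsilon_t$. By stationarity,
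\[
\mathrm{Var}(\Psi_t)=\frac{\psi^2\alpha\bar y}{1-\psi^2},\qquad
\|\Psi_t-\bar y\|_{L^4}\le\frac{\psi}{1-\psi}\|\epsilon_t\|_{L^4},\qquad
\E[\epsilon_t^4]=\E[3\alpha^2\Psi_t^2+\alpha^3\Psi_t].
\]
Hence $\|W_t-\bar y^2\|_{L^2}\to0$ as $\alpha\to0$. Next, $\phi_t\ge b/\alpha$, and $\phi_{t+1}-\psi\ge b/\alpha$ when $N_t\ge1$. Also $\E[\xi_t^4]=\E[3\phi_t^{-2}+\phi_t^{-3}]=O(\alpha^2)$. So the factors multiplying $W_t$ in $c_0$, $c_1$ and $c_2$ are $O(\alpha)$ in $L^2$. By the Cauchy--Schwarz inequality, each $c_i$ equals $\bar y^2$ times its value for the estimation loss, plus $o(\alpha)$. Jensen's inequality gives $\nu\ge\alpha/\bar y$, so the strict inequalities persist for all sufficiently small $\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BZ} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021.

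\bibitem{BM} P.~Br\'emaud and L.~Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, 24, 1996.

\bibitem{cori} A.~Cori, N.~M. Ferguson, C.~Fraser, and S.~Cauchemez. A new framework and software to estimate time-varying reproduction numbers during epidemics. \emph{Am. J. Epidemiol.}, 178, 2013.

\bibitem{CMR} L.~Coutin, B.~Massat, and A.~R\'eveillac. Normal approximation of functionals of point processes: application to Hawkes processes. arXiv:2407.19806, 2024.

\bibitem{eldar} Y.~C. Eldar. Generalized SURE for exponential families: applications to regularization. \emph{IEEE Trans. Signal Process.}, 57, 2009.

\bibitem{convrt} J.~Goldwasser, R.~J. Tibshirani, and A.~Bilinski. Fast, frequentist estimation of epidemic reproduction numbers. arXiv:2607.05887, 2026.

\bibitem{GT} I.~J. Good and G.~H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 1956.

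\bibitem{HHKR} C.~Hillairet, L.~Huang, M.~Khabou, and A.~R\'eveillac. The Malliavin--Stein method for Hawkes functionals. arXiv:2104.01583, 2021.

\bibitem{hudson} H.~M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.}, 6, 1978.

\bibitem{last} G.~Last. Stochastic analysis for Poisson processes. In \emph{Stochastic Analysis for Poisson Point Processes}, Springer, 2016. Equation numbers refer to arXiv:1405.4416.

\bibitem{rtestim} J.~Liu, Z.~Cai, P.~Gustafson, and D.~J. McDonald. rtestim: time-varying reproduction number estimation with trend filtering. \emph{PLoS Comput. Biol.}, 20, 2024.

\bibitem{MT} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, 2nd edition, 2009.

\bibitem{neufeld} A.~Neufeld, A.~Dharamshi, L.~L. Gao, and D.~Witten. Data thinning for convolution-closed distributions. \emph{J. Mach. Learn. Res.}, 25, 2024.

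\bibitem{OLT} N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani. Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943, 2022.

\bibitem{nonsmooth} B.~Pascal, P.~Abry, N.~Pustelnik, S.~Roux, R.~Gribonval, and P.~Flandrin. Nonsmooth convex optimization to estimate the Covid-19 reproduction number space-time evolution with robustness against low quality data. \emph{IEEE Trans. Signal Process.}, 70, 2022.

\bibitem{PV} B.~Pascal and S.~Vaiter. Risk estimate under a time-varying autoregressive model for data-driven reproduction number estimation. arXiv:2409.14937, 2024.

\bibitem{ramani} S.~Ramani, T.~Blu, and M.~Unser. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. \emph{IEEE Trans. Image Process.}, 17, 2008.

\bibitem{stein} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.

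\bibitem{WT} J.~Wallinga and P.~Teunis. Different epidemic curves for severe acute respiratory syndrome reveal similar impacts of control measures. \emph{Am. J. Epidemiol.}, 160, 2004.

\end{thebibliography}

\end{document}
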